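# Impulse Control of Brownian Motion: The Value of Perfect Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manufacturer who expedites and curtails shipments in response to random usage may ask how much a perfect forecast could save. We study this question for a nonnegative Brownian inventory with linear holding cost, fixed plus proportional adjustment costs, and optional limits on storage and on the size of each adjustment. The criterion is long-run average cost. When the drift is zero, the optimal nonanticipating cost is at most twice the cost of a controller who knows the entire future. This holds for all costs and all limits, and the constant 2 is best possible. With negative drift and unlimited storage the factor is at most 3. With positive drift and unlimited storage no constant suffices. When storage is finite and there is no holding cost, we compute the clairvoyant cost exactly for every drift. In that case foresight is worth at most a doubling of the storage space, and this factor is also best possible.

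*Subject classifications:* inventory/production: stochastic, value of information; probability: diffusion, prophet inequalities.

## 1. Introduction and Motivation

An assembly plant receives a steady flow of a part and uses it at a rate that varies with the mix of products being built. When stock runs low the plant expedites a shipment, and when stock piles up it curtails one. The plant can try to reduce the cost of these interventions by choosing better trigger levels. It can also invest in forecasting, for example by fixing its build sequence long in advance. A planner who knows future usage can make each expedited shipment the right size and can skip a curtailment that would soon have to be undone. Before investing, the plant would like to know the most that such knowledge can save.

Ormeci, Dai, and Vande Vate (2008) address the choice of trigger levels. They model the difference between supply and usage as a Brownian motion, allow limits on storage and on the size of adjustments, and show that a control band is optimal among nonanticipating policies. We keep their model and remove the requirement that policies be nonanticipating. The resulting *clairvoyant* cost is a lower bound on what any forecast can achieve.

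Our main result concerns a plant whose nominal supply matches its mean usage, so that the drift is zero. For every clairvoyant policy there is a control band that holds at most twice the inventory, makes at most twice as many adjustments in each direction, and moves at most twice the quantity in each direction. Forecasting therefore cannot save more than half of the cost, and in some instances it saves arbitrarily close to half. We also show how drift changes this conclusion, and we solve the clairvoyant problem when storage is limited but holding is free.

The theory of control bands, developed by Harrison et al. (1983) and extended by Dai and Yao (2013), He et al. (2017), and Helmes et al. (2017), compares nonanticipating policies with one another. Its lower bounds rest on martingale properties that fail for a clairvoyant controller. Comparisons with a clairvoyant go back to the prophet inequality of Krengel and Sucheston (1977). Kessel et al. (2021) give a long-run average version for selling perishable goods, and Brown et al. (2010) use perfect information to bound general dynamic programs. We know of no earlier prophet inequality for Brownian impulse control.

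Several earlier results are close to parts of ours. Lifshits and Setterqvist (2015) compare adapted and clairvoyant tracking of a Brownian path under a quadratic control cost. Creutzig et al. (2007) find the order of the error in approximating such a path by splines with freely chosen knots. Our Proposition 2(a) is an estimate of this kind, for which we need a good explicit constant. The least total movement that keeps a path in a strip is its truncated variation (Łochowski and Miłoś 2013), so the two quantity rates in Theorem 3 are known. What is new there is that one policy attains them together with the least possible numbers of adjustments. The divergence in Theorem 2(b) is an inventory counterpart of a phenomenon that Spencer et al. (2014) found in queueing.

The stopping rule in Lemma 1, and the idea of following the offline optimum as its threshold varies, are adapted from the work of Karlin et al. (2003) on acknowledging packets. We apply the rule to the dates of expedited shipments and combine it with the strong Markov property. This yields a differential inequality for the clairvoyant cost.

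We describe the model and state the results in §2. In §3 we derive lower bounds that hold for all policies, and in §4 we evaluate control bands. In §5 we solve the clairvoyant problem with bounded inventory and no holding cost. We prove the prophet inequalities in §6 and conclude in §7.

## 2. Impulse Control with and without Foresight

Let $X$ be a Brownian motion with drift $\mu$, variance $\sigma^2>0$, and $X_0=0$. The storage limit $M$ and the adjustment limits $u,d$ lie in $(0,\infty]$. The fixed costs $K,L$ are positive and the unit costs $h,k,l$ are nonnegative. We require $h>0$ when $M=\infty$.

A *policy* $\varphi$ consists of random times $0\le T_1\le T_2\le\cdots$, finitely many in each bounded interval, and nonzero random amounts $\xi_n\in[-d,u]$, such that
$$Z_t=X_t+\sum_{T_n\le t}\xi_n\in[0,M]\quad\text{for all }t\ge0 .$$
These variables may depend on the whole path of $X$ and on additional randomness. The policy is *nonanticipating* if it is adapted to $X$. Starting from a different inventory would change only a one-time cost.

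Positive adjustments are *expedites* and negative ones are *curtailments*. Let $N_+(T)$ and $N_-(T)$ be their numbers in $[0,T]$, and let $U_+(T)$ and $U_-(T)$ be the total quantities they move. The average cost is
$$\mathrm{AC}(\varphi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[h\int_0^TZ_t\,dt+KN_+(T)+kU_+(T)+LN_-(T)+lU_-(T)\Big].$$
Write $\mathrm{AC}^*$ for its infimum over nonanticipating policies and $\mathrm{CC}$ for its infimum over all policies. We consider only policies of finite cost.

A *profile* of $\varphi$ is a limit point $(z,\nu_+,\nu_-,\rho_+,\rho_-)\in[0,\infty]^5$, as $T\to\infty$, of
$$\frac1T\,\mathbb E\Big(\int_0^TZ_t\,dt,\ N_+(T),\ N_-(T),\ U_+(T),\ U_-(T)\Big).$$
Every policy has a profile, and $z,\nu_+,\nu_-$ are finite. With the convention $0\cdot\infty=0$,
$$\mathrm{AC}(\varphi)\ge hz+K\nu_++k\rho_++L\nu_-+l\rho_- . \tag{1}$$
Moreover, $\nu_+\ge\rho_+/u$ if $u<\infty$, and $\nu_-\ge\rho_-/d$ if $d<\infty$.

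The *control band* $(q,s,S)$, where $q+s\le S$, expedites $q$ when the inventory reaches $0$ and curtails $s$ when it reaches $S$. It is feasible if $0<q\le u$, $0<s\le d$, and $S\le M$. A band has a unique profile and satisfies (1) with equality.

**Theorem 1.** *Let $\mu=0$. For every profile of every policy, there is a feasible control band whose profile is at most twice as large in each of the five coordinates. Consequently*
$$\mathrm{AC}^*\le 2\,\mathrm{CC}.$$
*The constant 2 cannot be reduced, even if $h>0$ is required.*

The *reversed problem* has drift $-\mu$ and has $(K,k,u)$ interchanged with $(L,l,d)$. We denote its nonanticipating optimum by $\widetilde{\mathrm{AC}}{}^*$.

**Theorem 2.** *Let $M=\infty$.*

(a) *If $\mu<0$, then $\mathrm{AC}^*\le3\,\mathrm{CC}$.*

(b) *If $\mu>0$, then $\mathrm{CC}\le\widetilde{\mathrm{AC}}{}^*\le3\,\mathrm{CC}$. As $K\to\infty$ with the other data fixed, $\mathrm{CC}$ remains bounded and $\mathrm{AC}^*\to\infty$.*

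For $M<\infty$, put $\bar u=\min(u,M)$, $\bar d=\min(d,M)$, $\beta=2\mu/\sigma^2$, and
$$\nu_+^*=\frac{\mu\beta}{e^{\beta M}(1-e^{-\beta\bar u})-\beta\bar u},\qquad \nu_-^*=\frac{\mu\beta}{\beta\bar d-e^{-\beta M}(e^{\beta\bar d}-1)},$$
$$\rho_+^*=\frac{\mu}{e^{\beta M}-1},\qquad \rho_-^*=\frac{\mu}{1-e^{-\beta M}} .$$
When $\mu=0$ we take the limits
$$\nu_+^*=\frac{\sigma^2}{\bar u(2M-\bar u)},\qquad \nu_-^*=\frac{\sigma^2}{\bar d(2M-\bar d)},\qquad\rho_\pm^*=\frac{\sigma^2}{2M}.$$

**Theorem 3.** *Let $M<\infty$.*

(a) *Every profile satisfies $\nu_\pm\ge\nu_\pm^*$ and $\rho_\pm\ge\rho_\pm^*$. One policy, which does not depend on the costs, attains all four bounds. Hence, with $C_0=K\nu_+^*+k\rho_+^*+L\nu_-^*+l\rho_-^*$,*
$$C_0\le\mathrm{CC}\le C_0+hM .$$

(b) *If $h=0$, the supremum of $\mathrm{AC}^*/\mathrm{CC}$ over $K,k,L,l,u,d$ is asymptotic to $b/\log b$ as $b=|\beta|M\to\infty$.*

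(c) *If $h=0$, some control band with storage limit $2M$ costs no more than the clairvoyant optimum with storage limit $M$. For each $\alpha<2$, there are data for which no nonanticipating policy with storage limit $\alpha M$ does so.*

## 3. Lower Bounds

In this section we show that even a clairvoyant must adjust often, and move large quantities, in order to keep its mean inventory low. We choose the unit of time so that $\sigma=1$. Define
$$D(t,t')=X_t-\min_{[t,t']}X,\qquad \Lambda_+(r)=\mathbb E\,D(0,r),\qquad\Lambda_-(r)=\mathbb E\max_{[0,r]}X .$$

On $[0,T]$, the path $X_{T-t}-X_T$ is a Brownian motion with drift $-\mu$. Reversing time in this way interchanges expedites with curtailments and $\Lambda_+$ with $\Lambda_-$. Our bounds for expedites come from pathwise inequalities that hold for any initial inventory, so each has a counterpart for curtailments.

Reversal also gives $\Lambda_-(r)-\Lambda_+(r)=\mu r$. The sum $\Lambda_+(r)+\Lambda_-(r)$ is the expected range of $X$, which is an even convex function of $\mu$. Therefore
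$$\Lambda_\pm(r)\ge\sqrt{2r/\pi}\mp\mu r/2, \tag{2}$$
with equality when $\mu=0$.

**Proposition 1.** *Every profile with $z>0$ satisfies $\rho_\pm\ge 1/(2\pi z)\mp\mu/2$ and $\rho_+\ge-\mu$.*

*Proof.* Since the inventory stays nonnegative on $[t,t+r]$,
$$Z_t+U_+(t+r)-U_+(t)\ge D(t,t+r).$$
Integrate over $t\in[0,T-r]$ and take expectations. This gives $z+r\rho_+\ge\Lambda_+(r)$, and reversal gives $z+r\rho_-\ge\Lambda_-(r)$. For the first claim, take $r=2\pi z^2$ and use (2). For the second, use $\Lambda_+(r)\ge-\mu r$ and let $r\to\infty$. □

We turn to the number of adjustments. Fix $T$, and let
$$c(t_1,t_2)=\int_{t_1}^{t_2}D(t,t_2)\,dt .$$
A finite set $P\subset(0,T)$ partitions $[0,T]$. Let $c(P)$ be the sum of $c$ over the intervals of this partition, and for $\theta>0$ define
$$F(\theta)=\inf_P\{c(P)+\theta|P|\}.$$
The function $F$ is concave, nondecreasing, and bounded by $c(0,T)$. It is measurable because $P$ may be restricted to rational points. If there is no expedite in $(t,t_2)$, then $Z_t\ge D(t,t_2)$. Thus every policy satisfies
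$$\int_0^TZ_t\,dt+\theta N_+(T)\ge F(\theta). \tag{3}$$

The set that is best in hindsight is not made of stopping times. The next lemma supplies a substitute that is.

**Lemma 1.** *For each $\theta>0$ there are stopping times $0=\tau_0\le\tau_1\le\cdots\le T$, eventually equal to $T$, such that $P_\theta=\{\tau_j\}\cap(0,T)$ satisfies*
$$c(P_\theta)\le F(\theta),\qquad |P_\theta|\le\frac{F(\theta)-F(\theta')}{\theta-\theta'}\quad\text{for }0<\theta'<\theta .$$

*Proof.* To each pair $(t,y)$ with $y<X_t$, attach the open time interval from $t$ to the next visit of $X$ to $y$. Call this interval a *window*, and measure sets of windows by the Lebesgue measure of the corresponding pairs.

The windows contained in $(t_1,t_2)$ have measure $c(t_1,t_2)$. Hence $c(P)$ is the measure of the windows in $(0,T)$ that miss $P$. Among the windows in $(t_1,t_2)$, those containing a given point $p$ have measure $c(t_1,t_2)-c(t_1,p)-c(p,t_2)$.

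Let $G(t_1,t_2)$ be the maximum of this last quantity over $p\in[t_1,t_2]$. It is continuous, vanishes when $t_1=t_2$, and depends only on the path in $[t_1,t_2]$. Define
$$\tau_{j+1}=\inf\{t\ge\tau_j:G(\tau_j,t)\ge\theta\}\wedge T .$$
These are stopping times. Call the intervals $(\tau_j,\tau_{j+1})$ *cycles*. Every cycle has $G\le\theta$, and the $|P_\theta|$ cycles that end before $T$ have $G=\theta$. In particular, $|P_\theta|\le c(0,T)/\theta$.

The windows that lie within cycles have total measure $c(P_\theta)$, and any one point meets at most measure $\theta$ of them. So $c(P)\ge c(P_\theta)-\theta|P|$ for every $P$. This is the first inequality.

For the second, take any $P$. In each cycle that ends before $T$ and contains no point of $P$, add a point at which the maximum defining $G$ is attained. Each added point lowers $c$ by at least $\theta$. The enlarged set $P'$ has $|P'|\ge|P_\theta|$, so
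$$F(\theta')\le c(P')+\theta|P'|-(\theta-\theta')|P_\theta|\le c(P)+\theta|P|-(\theta-\theta')|P_\theta| .$$
Now take the infimum over $P$. □

Put
$$f(\theta)=\frac{\mathbb EF(\theta)+\theta}{T},\qquad I(a)=\int_0^a\Lambda_+(r)\,dr .$$
The function $f$ is positive and concave, and $f'\ge1/T$ wherever the derivative exists.

**Lemma 2.** *At every $\theta$ where $f$ is differentiable,*
$$f(\theta)+I(a)f'(\theta)\ge\Lambda_+(a)\quad\text{for all }a>0. \tag{4}$$

*Proof.* For $\tau_{j-1}\le t<\tau_j$,
$$D(t,t+a)\le D(t,\tau_j)+D(\tau_j,t+a)\,1_{\{\tau_j<t+a\}} .$$
Integrating over $[0,T]$ gives
$$\int_0^TD(t,t+a)\,dt\le c(P_\theta)+\sum_{j\ge1}1_{\{\tau_{j-1}<T\}}\int_0^aD(\tau_j,\tau_j+r)\,dr .$$
The left side has mean $T\Lambda_+(a)$. By the strong Markov property at $\tau_j$, the sum has mean $I(a)(\mathbb E|P_\theta|+1)$. Lemma 1 gives $\mathbb Ec(P_\theta)\le Tf(\theta)$ and $\mathbb E|P_\theta|+1\le Tf'(\theta)$. □

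**Proposition 2.** *Every profile has the following properties.*

(a) *If $\mu\le0$, then*
$$z^2\nu_+\ge\frac{16}{81\pi}>\frac1{16}.$$
*If $\mu=0$, the same bound holds for $\nu_-$.*

(b) *If $\mu<0$, then $z\nu_+\ge|\mu|/4$.*

(c) *For every $a>0$,*
$$\nu_-\ge\frac1{2a}\Big(1-e^{-2}-\frac z{\Lambda_-(a)}\Big).$$

*Proof.* By (3), any lower bound on $f(\theta)$ that is independent of $T$ is also a lower bound on $z+\theta\nu_+$.

(a) Let $\mu=0$. Then $\Lambda_+(a)=\sqrt{2a/\pi}$ and $I(a)=\frac23a\Lambda_+(a)$. Taking $a=1/(2f')$ in (4) gives $f\ge\frac23(\pi f')^{-1/2}$, that is, $(f^3)'\ge4/(3\pi)$. Hence
$$z+\theta\nu_+\ge\Big(\frac{4\theta}{3\pi}\Big)^{1/3}\quad\text{for all }\theta>0 .$$
This forces $z>0$ and $\nu_+>0$. The choice $\theta=z/(2\nu_+)$ gives $z^2\nu_+\ge16/(81\pi)$, and $81\pi<256$. Reversal gives the bound for $\nu_-$. Adding a negative drift increases $D$, and therefore $F$, on every path. So the bound for $\nu_+$ persists when $\mu<0$.

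(b) We have $\Lambda_+(a)=|\mu|a+\Lambda_-(a)$, and $\Lambda_-$ is nondecreasing. Thus $I(a)\le|\mu|a^2/2+a\Lambda_-(a)$. Taking $a=1/f'$ in (4) gives $ff'\ge|\mu|/2$. So $z+\theta\nu_+\ge\sqrt{|\mu|\theta}$, and we take $\theta=z/\nu_+$.

(c) Fix $a$ and integrate (4) with the factor $e^{\theta/I(a)}$. This gives $f(2I(a))\ge(1-e^{-2})\Lambda_+(a)$. Since $I(a)\le a\Lambda_+(a)$,
$$z+2a\Lambda_+(a)\nu_+\ge(1-e^{-2})\Lambda_+(a).$$
The claim is the reversed form of this inequality. □

## 4. Control Band Policies

In this section we record the profile of a band, which we mark with the superscript $B$. For comparison purposes we also allow $q=0$ or $s=0$, meaning reflection at that boundary. When the adjustment sizes are positive, $\nu_+^B=\rho_+^B/q$ and $\nu_-^B=\rho_-^B/s$.

For $\mu=0$, apply Itô's formula to $Z$, $Z^2$, and $Z^3$ and take long-run averages. This gives
$$\rho_\pm^B=\frac{\sigma^2}{2S-q-s},\qquad z^B=\frac{3(S-s/2)^2+s^2/4-q^2}{3(2S-q-s)} . \tag{5}$$
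For $\mu\ne0$, write $m=-\mu$, $\gamma=2m/\sigma^2$, and $\psi(x)=(e^x-1)/x$, with $\psi(0)=1$. The same argument applied to $Z$, $e^{\gamma Z}$, and $Z^2$ gives
$$\rho_-^B=\frac m{\kappa-1},\qquad\rho_+^B=m+\rho_-^B,\qquad z^B=\frac1\gamma+\frac q2-\frac{w}{\kappa-1}, \tag{6}$$
where
$$\kappa=e^{\gamma S}\frac{\psi(-\gamma s)}{\psi(\gamma q)},\qquad w=S-\frac{q+s}2 .$$
These formulas are equivalent to the cost formula (39) of Ormeci et al. (2008).

The constants in Theorem 3 are rates of three different bands. The band $(\bar u,0,M)$ expedites at rate $\nu_+^*$. The band $(0,\bar d,M)$ curtails at rate $\nu_-^*$. The band $(0,0,M)$ moves quantities at rates $\rho_\pm^*$. Foresight improves none of these rates.

**Proposition 3.** *If $M<\infty$, every profile satisfies $\nu_\pm\ge\nu_\pm^*$ and $\rho_\pm\ge\rho_\pm^*$.*

*Proof.* By the symmetry $Z\mapsto M-Z$, it suffices to treat expedites. Fix $0<\epsilon<M$. We consider two cases together: $q=\bar u$ with $A=qN_+$, and $q=\epsilon$ with $A=U_+$. In both cases $Z-X-A$ is nonincreasing.

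Let $R$ be driven by $X$, start at $M$, be reflected downward at $M$, and jump up by $q$ whenever it reaches $-\epsilon$. Let $n(t)$ count its jumps, and put
$$\Theta=R-Z+A-qn .$$
The jumps of $R$ do not affect $\Theta$. It can decrease only continuously, and only while $R=M$.

We claim that $\Theta\ge0$ and $A\ge qn$ at all times. Both inequalities hold initially. Suppose they hold at time $0$ or just after a jump of $R$. Until the next jump, $A\ge qn$ persists. Hence $\Theta\ge0$ whenever $R=M$, and so $\Theta\ge0$ persists as well. At the next jump time $t$ we have $R_{t-}=-\epsilon$ and $Z_t\ge0$, which gives
$$A(t)-qn(t-)\ge\epsilon .$$
In the first case the left side is a multiple of $q$, and in the second case $q=\epsilon$. In either case $A(t)\ge qn(t)$, proving the claim.

Finally, $R+\epsilon$ follows the band $(q,0,M+\epsilon)$. Let $\epsilon\downarrow0$ in (5) or (6). □

## 5. Clairvoyant Policies with Bounded Inventory

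In this section we prove Theorem 3. The clairvoyant takes its expedite dates from one band and its curtailment dates from another. It then chooses the amounts so as to move no more than a third band does.

*Proof of Theorem 3(a).* The lower bounds are Proposition 3. For the construction, fix $T$. Let $R^+$, $R^-$, and $R^0$ follow the bands $(\bar u,0,M)$, $(0,\bar d,M)$, and $(0,0,M)$, all driven by $X$ and started at $M/2$.

Let $0=t_0<\cdots<t_n=T$ consist of the endpoints, the expedite times of $R^+$, and the curtailment times of $R^-$. For $0<i<n$, let $p_i^+\in\{0,\bar u\}$ and $p_i^-\in\{0,\bar d\}$ be the amounts that $R^+$ expedites and $R^-$ curtails at $t_i$. Put
$$\underline y_i=-\min_{[t_{i-1},t_i]}X,\qquad\bar y_i=M-\max_{[t_{i-1},t_i]}X .$$
We will set $Z_t=X_t+y_i$ on $[t_{i-1},t_i)$, where
$$\underline y_i\le y_i\le\bar y_i,\qquad -p_i^-\le y_{i+1}-y_i\le p_i^+ . \tag{7}$$

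We first show that (7) has a solution. Define
$$\delta(j,i)=\begin{cases}p_j^-+\cdots+p_{i-1}^-,&j\le i,\\ p_i^++\cdots+p_{j-1}^+,&j\ge i,\end{cases}$$
with empty sums equal to zero. The choice $y_i=\max_j\{\underline y_j-\delta(j,i)\}$ satisfies $y_i\ge\underline y_i$ and the constraints on $y_{i+1}-y_i$.

To check the upper bounds, take $t\in(t_{i-1},t_i)$ and $t'\in(t_{j-1},t_j)$. The quantity $X_t-X_{t'}-\delta(j,i)$ is at most $R_t^--R_{t'}^-$ if $t'\le t$, and at most $R_t^+-R_{t'}^+$ if $t'\ge t$. So it never exceeds $M$. By continuity of $X$, this gives $y_i\le\bar y_i$.

Now choose the solution of (7) that minimizes $\sum_i|y_{i+1}-y_i|$, breaking ties lexicographically. It expedites no more often than $R^+$ and curtails no more often than $R^-$. We compare the quantities it moves with those of the continuous process $Y=R^0-X$.

Consider a maximal run of equal values $y_i$ that lies above both neighboring runs. Some index in the run has $y_i=\underline y_i$. Otherwise we could lower the run slightly, preserving (7) and reducing the objective. At some time $t$ in the run, therefore, $y_i=-X_t\le Y_t$. Likewise, a run that lies below both neighbors contains a time at which $y_i=M-X_t\ge Y_t$. In the first and last runs we have $|y_i-Y_t|\le M$.

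Summing over successive turning points shows that the total variation of $y$ exceeds that of $Y$ by at most $2M$. Their net changes differ by at most $2M$. Thus the quantity moved in each direction exceeds that of $R^0$ by at most $2M$.

Apply this construction on consecutive time blocks of lengths $1,2,3,\ldots$. Joining two blocks takes a bounded number of adjustments and a quantity of at most $M$. The resulting policy attains all four rates. Its holding cost is at most $hM$ per unit time. □

*Proof of Theorem 3(b) and (c).* Let $h=0$, so that $\mathrm{CC}=C_0$. By symmetry we may assume $\mu\le0$.

For the first assertion of (c), use the band $(\bar u,\bar d,2M)$. If $\mu<0$, then
$$\kappa\ge e^{2\gamma M}\frac{\psi(-\gamma M)}{\psi(\gamma M)}=e^{\gamma M},$$
so $\rho_\pm^B\le\rho_\pm^*$. If $\mu=0$, the same conclusion follows from (5). The formulas of §4 also give $\rho_+^*\le\bar u\nu_+^*$ and $\rho_-^*\le\bar d\nu_-^*$. Hence $\nu_\pm^B\le\nu_\pm^*$.

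For the remaining assertions, let $\mu<0$ and choose units so that $m=\gamma=1$ and $M=b$. Then
$$\rho_+^*\ge1,\qquad\nu_+^*\ge\frac1{\bar u},\qquad\rho_-^*\ge e^{-b},\qquad\nu_-^*\ge\frac{e^{-b}}{1-e^{-\bar d}} .$$
Use the band with $q=\min(u,\log b-1)$, $s=\min(d,1)$, and $S=b$. As $b\to\infty$, we have $\kappa\to\infty$ uniformly in $u$ and $d$. Up to factors $1+o(1)$, formula (6) gives
$$\rho_+^B=1,\qquad\nu_+^B=\frac1q,\qquad\rho_-^B=\frac{e^{-b}\psi(q)}{\psi(-s)},\qquad\nu_-^B=\frac{e^{-b}\psi(q)}{1-e^{-s}} .$$
The first two rates exceed their minima by a factor of at most $b/(\log b-1)$. For the last two, the factor is at most $\psi(q)/(1-e^{-1})\le b/(\log b-1)$. This proves the upper bound in (b).

For the lower bounds, take $u=d=\infty$, $k=0$, and
$$K=\frac1{\nu_+^*}\ge b-1,\qquad L=\frac1{\nu_-^*\log b},\qquad l=\frac1{\rho_-^*\log b}.$$
Then $\mathrm{CC}=1+2/\log b$.

Theorem 1 of Ormeci et al. (2008) states that a band is optimal among nonanticipating policies when $u=d=\infty$, storage is finite, and $h>0$. Letting $h\downarrow0$ shows that, for $h=0$, the nonanticipating optimum is the infimum over bands. By (6), a band with $S\le\alpha b$ has $\rho_+^B\ge1$ and $\rho_-^B\ge e^{-\alpha b}\psi(q)$. Its cost is therefore at least
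$$\max\Big\{\frac{b-1}q,\ \frac{(e^b-1)e^{-\alpha b}\psi(q)}{\log b}\Big\}.$$

For $\alpha=1$, distinguish whether $q\le\log b+2\log\log b$. In both cases the bound is at least $(1-o(1))b/\log b$, which completes (b). For $\alpha<2$, distinguish whether $q\le\alpha b/2$. In both cases the bound is at least $2/\alpha-o(1)$. This exceeds $\mathrm{CC}$ for large $b$, which completes (c). □

## 6. Prophet Inequalities

In this section we prove Theorems 1 and 2. We fix a profile of an arbitrary policy and build a band whose profile is comparable in every coordinate.

The limits $u$ and $d$ are handled by one observation. If $\rho_+^B\le C\rho_+$ and $q=u$, then
$$\nu_+^B=\rho_+^B/u\le C\rho_+/u\le C\nu_+ .$$
The same holds for curtailments when $s=d$. So once the quantities have been compared, a count needs checking only when its limit does not bind.

*Proof of Theorem 1.* Take $\sigma=1$ and put $H=\min(M,4z)$. Propositions 1, 2(a), and 3 give $H>0$ and
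$$\nu_\pm\ge\frac1{H^2},\qquad\rho_\pm\ge\frac1{2H}. \tag{8}$$
Use the band
$$q=\min(u,H/2),\qquad s=\min(d,H/2),\qquad S=\frac{3H}4+\frac s2 .$$
It is feasible because $q+s\le S\le H\le M$. By (5) and (8),
$$\rho_\pm^B=\frac1{3H/2-q}\le\frac1H\le2\rho_\pm .$$
If $q=H/2$, then $\nu_+^B\le2/H^2\le2\nu_+$. If $s=H/2$, the same bound holds for curtailments. The binding cases are covered by the observation above. Finally,
$$z^B\le\frac{7H^2/4-q^2}{3(3H/2-q)}\le\frac H2\le2z ,$$
where the middle inequality is equivalent to $(H-q)(H/2-q)\ge0$.

Thus the band's profile is at most twice the given profile. By (1), $\mathrm{AC}^*\le2\,\mathrm{CC}$.

For sharpness, take $M=K=L=1$, $k=l=0$, and $u=d=\infty$. Theorem 3(a) gives $\mathrm{CC}\le2+h$. Under a nonanticipating policy, the bounded process $(Z-1/2)^2$ has drift $1$ between adjustments, and each adjustment lowers it by at most $1/4$. Itô's formula gives $\nu_++\nu_-\ge4$, so $\mathrm{AC}^*\ge4$. Now let $h\downarrow0$. □

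*Proof of Theorem 2(a).* By Proposition 2(a), $z>0$. Choose units so that $\sigma=1$ and $z=1$. Then $\gamma=2m>0$.

*Case 1: $\gamma>3/7$.* Take $q=\min(u,4/3)$ and $s=\min(d,1)$, and let $S\to\infty$. By (6), the band's profile tends to
$$\Big(\frac1\gamma+\frac q2,\ \frac mq,\ 0,\ m,\ 0\Big).$$
The first coordinate is at most $3$. Proposition 1 gives $m\le\rho_+$. If $q=4/3$, Proposition 2(b) gives $m/q\le3\nu_+$. Hence $\mathrm{AC}^*$ is at most three times the cost of the given policy.

*Case 2: $\gamma\le3/7$.* Take $q=\min(u,2)$, $s=\min(d,2)$, and $S=5+s/2$. Then $w=5-q/2\ge4$. With $\chi(x)=\sinh(x)/x$,
$$\kappa=e^{\gamma w}\frac{\chi(\gamma s/2)}{\chi(\gamma q/2)} .$$
Write $\kappa=e^{\gamma w'}$. Since $0\le(\log\chi)'(x)\le x/3$ for $x\ge0$,
$$3.9\le w-\frac\gamma6\le w'\le w+\frac{\gamma(4-q^2)}{24}.$$
Using $1/(e^x-1)\ge1/x-1/2$ in (6), we obtain
$$z^B\le\frac{q+w}2+\frac{w'-w}{\gamma w'}\le3-\frac{2-q}4+\frac{4-q^2}{24w'}\le3 .$$

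Next, (6) gives
$$\rho_-^B\le\frac1{7.8\,\psi(3.9\gamma)}<0.129,\qquad\rho_+^B=m+\rho_-^B<0.344 .$$
Proposition 1 gives $\rho_-\ge1/(2\pi)-3/28>0.052$ and $\rho_+>0.159$. So $\rho_\pm^B\le3\rho_\pm$. If $q=2$, then Proposition 2(a) gives
$$\nu_+^B<0.172<3/16\le3\nu_+ .$$

It remains to bound $\nu_-^B$ when $s=2$. By (2), $\Lambda_-(9)\ge2.39-2.25\gamma$. In view of Proposition 2(c) with $a=9$, it suffices to show that
$$\frac1{15.6\,\psi(3.9\gamma)}\le\frac16\Big(0.864-\frac1{2.39-2.25\gamma}\Big)\qquad\text{for }0\le\gamma\le\frac37 .$$
The left side is convex in $\gamma$ and the right side is concave, so we need only check the endpoints. At $\gamma=0$ the left side is below $0.065$ and the right side exceeds $0.074$. At $\gamma=3/7$ the left side is below $0.025$ and the right side exceeds $0.027$.

Thus the band's profile is at most three times the given profile. □

*Proof of Theorem 2(b).* We first show that a problem and its reversal have the same clairvoyant cost. For a policy of finite cost, $\int_0^T\mathbb EZ_t\,dt=O(T)$. So there are arbitrarily large $T$ for which $\mathbb EZ_T/T$ is arbitrarily small.

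At such a time $T$, empty the inventory at a cost of at most $L+(L/d+l)Z_T$. Reversing time gives a plan for the reversed problem that begins and ends empty and has the same total cost. Repeating this plan on independent blocks gives a policy. Letting $T\to\infty$ shows that the reversed clairvoyant cost is at most $\mathrm{CC}$, and the opposite inequality follows by symmetry.

Part (a), applied to the reversed problem, now gives $\mathrm{CC}\le\widetilde{\mathrm{AC}}{}^*\le3\,\mathrm{CC}$. In the reversed problem, $K$ is the fixed cost of a curtailment. Letting $S\to\infty$ as in Case 1 bounds $\widetilde{\mathrm{AC}}{}^*$ independently of $K$.

Finally, consider a nonanticipating policy in the original problem, and let $p(y)=\mathbb P(D(0,1)>y)>0$. If $Z_t\le y$ and $D(t,t+1)>y$, there must be an expedite in $(t,t+1]$. These two events are independent, so Markov's inequality gives
$$\nu_+\ge p(y)(1-z/y)\quad\text{for all }y>0 .$$
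If the policy costs at most $C$, then $z\le C/h$, and hence $Kp(2C/h)/2\le C$. For any fixed $C$ this fails once $K$ is large. Therefore $\mathrm{AC}^*\to\infty$. □

## 7. Concluding Remarks

We have bounded what any forecast can achieve in the constrained average cost Brownian control problem. With zero drift, a control band is within a factor of two of perfect foresight, and no smaller factor is valid for all data. The worst case is approached when storage is limited and the two fixed costs are equal and dominate all other costs. There the clairvoyant attains the least rate of expedites and the least rate of curtailments together, while a nonanticipating controller must compromise between them.

Drift can make foresight much more valuable. When supply exceeds mean usage and expediting is very costly, a nonanticipating controller needs a large safety stock, which a clairvoyant can avoid.

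Three questions remain open. We do not claim that the constant 3 in Theorem 2 is sharp. We have no closed form for the clairvoyant cost when $h>0$; if in addition $M<\infty$ and $\mu\ne0$, Theorem 3 determines it only to within $hM$. It would also be useful to know how much of the saving a forecast of finite length captures, as Ernst et al. (2017) investigated for optimal stopping.
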